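# Exact Rates and Locking for Higher-Order Regularization Learning on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-Order Hypergraph Learning (HOHL) regularizes with a sum of powers $p_1\le\dots\le p_q$ of graph Laplacians built at length-scales $\varepsilon_1\ge\dots\ge\varepsilon_q$. Weihs, Bertozzi and Thorpe bounded its error in fully supervised learning when $n\varepsilon_q^{d+4p_q}\gtrsim\log n$. We prove matching upper and lower bounds on a much larger range, which for $d\ge3$ is $n\varepsilon_q^{d+2m-2}\gtrsim1$ with $m=\max\{p_{q-1},2\}$. For $p_q\ge2$ this identifies the best attainable rate, which is the minimax rate when $d\le4$. We also show that, below this threshold, higher powers of Laplacians at two distinct but comparable scales lock: the spectral gap of the regularizer diverges and the estimator can collapse to a constant. This gives a necessary and sufficient condition for consistency.

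**Keywords.** Hypergraph learning, multiscale regularization, nonparametric regression, graph Laplacians, correctors, locking

**Mathematics Subject Classification.** 62G08, 62G20, 60D05, 65N12

## 1 Introduction

Graph-based methods learn a function on a point cloud by penalizing its variation between neighboring points. Powers of the graph Laplacian impose higher-order smoothness, and using several graphs lets the order depend on the scale of the interaction. HOHL [2] derives such a regularizer from a hypergraph. On point clouds it takes the multiscale form $\sum_k\lambda_k\Delta_{n,\varepsilon_k}^{p_k}$ of [3].

Let $u_{n,\tau}$ be the HOHL estimator, with regularization parameter $\tau$, of a smooth function $g$ observed with noise at $n$ random points in dimension $d$. The main theorem of Weihs, Bertozzi and Thorpe [1] states that

$$\|u_{n,\tau}-g\|_{L^2(\mu_n)}\lesssim\sum_{k=1}^q\frac{\varepsilon_1^{2p_1}}{\varepsilon_k^{2p_k}}\Big(\frac{\log n}{n\varepsilon_k^d}\Big)^{1/2}+\frac{\varepsilon_1^{2p_1}}{\tau}+\tau\tag{1.1}$$

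with probability at least $1-Cn^{-\alpha}-Cn\exp(-cn\varepsilon_q^{d+4p_q})$. This probability is positive only if $n\varepsilon_q^{d+4p_q}\gtrsim\log n$. Hence (1.1) cannot give a rate better than $(\log n/n)^{p_1/(d+4p_q)}$.

In this paper we find the true order of the error. The difficulty lies in the interaction between scales. A smooth function becomes smooth for a random graph Laplacian only after a small random correction is added to it, and this correction depends on the length-scale. With several Laplacians the corrections compete. We measure the cost of this competition from above and from below.

### 1.1 Contributions

1. **Exact Order of the Error:** We replace (1.1) by a two-sided estimate that holds for arbitrary coarse scales $\varepsilon_1,\dots,\varepsilon_{q-1}$ and on much sparser graphs (Theorem 3.1).
2. **Optimal Tuning:** For $p=p_q\ge2$, the best rate is $n^{-2p/(4p+d)}$ if $d\le4$ and $n^{-p/(2p+d-2)}$ if $d\ge4$ (Corollary 3.2). For powers $(1,2)$ and $d=2$, the exponent improves from $1/10$ to $2/5$.
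3. **Locking Between Scales:** Two distinct but comparable scales create a hidden first-order penalty of strength $(n\varepsilon_q^{d+2p_{q-1}-2})^{-1}$ (Theorem 3.3). This effect has no counterpart for a single graph.
4. **Characterization of Consistency:** For such scales we determine exactly when HOHL is consistent, and we show that the range in Theorem 3.1 is optimal for $d\ge3$ and $p_{q-1}\ge2$ (Corollary 3.4).

### 1.2 Related works

For one graph, García Trillos, Murray and Thorpe [4] obtained the rate $(\log n/n)^{p/(d+4p)}$, and [1] extends their argument. Green, Balakrishnan and Tibshirani [5] proved that first-order Laplacian smoothing is minimax optimal over $H^1$ for $d\le3$. We follow them in bounding the variance by counting eigenvalues. Minimax rates for projection onto Laplacian eigenvectors, a different estimator, are proved in [6, 7]. In [6], the condition $n\varepsilon^{d+2s-2}\gtrsim1$ ensures that the *restriction* of a smooth function has bounded energy of order $s$. We show that with two scales this exponent is an obstruction for *every* function on the point cloud.

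Our first-order comparison of discrete and continuum energies is of the type developed in [9, 10]. Correctors and negative-norm estimates come from homogenization and were applied to a single graph Laplacian in [11, 12]. For recent work on the spectrum of a single Laplacian, see [13, 14]. The commutator description of operator classes is due to Beals [15], and the word "locking" is borrowed from finite elements [16].

## 2 Background

### 2.1 Notation and trigonometric polynomials

Let $\Omega=\mathbb R^d/\mathbb Z^d$ and $\Omega_n=\{x_1,\dots,x_n\}$, with empirical measure $\mu_n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu_n)$, and $\|\cdot\|_2$ for Lebesgue $L^2$ norms. Functions on $\Omega$ are identified with their restrictions to $\Omega_n$.

For $\zeta\in\mathbb Z^d$, put $e_\zeta(x)=e^{2\pi i\zeta\cdot x}$ and $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. Let $\mathcal T$ be the span of the $e_\zeta$ with $|\zeta|\le1/\varepsilon$, where $\varepsilon$ is the finest length-scale. On $\mathcal T$, each derivative costs at most a factor $2\pi/\varepsilon$ in $L^2$. On a cube or ball $D$ of diameter comparable to $\varepsilon$, the Sobolev embedding gives

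$$\varepsilon^d\sup_D|f|^2\lesssim\sum_{j=0}^d\varepsilon^{2j}\|\nabla^jf\|_{L^2(D)}^2.\tag{2.1}$$

### 2.2 U-statistics and concentration

For a square-integrable function $F$ of $r\le3$ sample points, let $\mathsf U(F)$ be its average over all $r$-tuples of distinct indices. Let $\mathbb E_i$ integrate out the $i$-th variable. The Hoeffding decomposition [17] is $F=\sum_IF_I$, where $F_I=\prod_{i\in I}(1-\mathbb E_i)\prod_{i\notin I}\mathbb E_iF$. It satisfies

$$\mathbb E|\mathsf U(F_I)|^2\lesssim n^{-|I|}\Big\|\prod_{i\notin I}\mathbb E_iF\Big\|_2^2.\tag{2.2}$$

Besides the inequalities of Bernstein, Hoeffding and Berry–Esseen, we use two results.

* **Matrix Chernoff inequality** [18]. Consider a sum of independent positive semi-definite $N\times N$ matrices of norm at most $b$, whose expectation has spectrum in $[a_1,a_2]$. The sum has spectrum in $[a_1/2,2a_2]$ with probability at least $1-2Ne^{-a_1/(8b)}$.
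* **Quadratic forms** [19]. If $\xi$ has i.i.d. centered sub-Gaussian entries and $S$ is a symmetric contraction, then $\|S\xi\|^2\lesssim(\operatorname{tr}S^2+t)/n$ with probability at least $1-e^{-t}$.

## 3 Main results

### 3.1 HOHL

Fix integers $1\le p_1\le\dots\le p_q$ and weights $\lambda_k>0$. With $K_k(z)=\varepsilon_k^{-d-2}\eta(|z|/\varepsilon_k)$, define

$$A_kv(x_i)=\frac1{n-1}\sum_{j\ne i}K_k(x_i-x_j)\big(v(x_i)-v(x_j)\big),\qquad\mathcal L=\sum_{k=1}^q\lambda_kA_k^{p_k}.$$

Given labels $y_i=g(x_i)+\xi_i$ and $0<\tau\le1$, the estimator $u_{n,\tau}$ minimizes $\|v-y\|^2+\tau\langle v,\mathcal Lv\rangle$. Thus $u_{n,\tau}=Sy$ with $S=(1+\tau\mathcal L)^{-1}$. Its root mean squared error $\mathsf E(g)$ satisfies

$$\mathsf E(g)^2:=\mathbb E\|u_{n,\tau}-g\|^2=\mathbb E\|g-Sg\|^2+\frac{\operatorname{Var}\xi_1}{n}\,\mathbb E\operatorname{tr}S^2.\tag{3.1}$$

Our constants are locally uniform in the $\lambda_k$. Rescaling these weights therefore covers the normalization of [1] and its range $\tau<\tau_0$.

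We abbreviate $A=A_q$, $\varepsilon=\varepsilon_q$, $p=p_q$ and $m=\max\{p_{q-1},2\}$, with $m=2$ if $q=1$. We also set

$$h=\tau^{1/(2p)},\qquad\delta=(n\varepsilon^d)^{-1/2},\qquad\delta_*=\delta\sqrt{\log n}.$$

The size $\chi$ of the random correction is given by

$$\chi^2=\frac1n\sum_{|\zeta|\le1/\varepsilon}\langle\zeta\rangle^{-2}\asymp\begin{cases}1/n,&d=1,\\ \log(1/\varepsilon)/n,&d=2,\\ 1/(n\varepsilon^{d-2}),&d\ge3.\end{cases}$$

Note that $\varepsilon\delta\lesssim\chi\lesssim\delta$. The interaction between scales is measured by

$$\theta=\frac1{n\varepsilon^{d+2m-2}},\qquad\Theta=\frac{\chi^2}{\varepsilon^{2m}}.$$

We always have $\theta\lesssim\Theta$, and $\theta\asymp\Theta$ when $d\ge3$.

### 3.2 Assumptions

The following four assumptions are the setting of [1], and they are in force throughout.

* **M.1** The probability measure $\mu$ on $\Omega$ has a positive density $\rho\in C^\infty$.
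* **D.1** The $x_i$ are i.i.d. with law $\mu$. The $\xi_i$ are i.i.d., centered, sub-Gaussian and independent of the $x_i$. For lower bounds, $\operatorname{Var}\xi_1>0$.
* **W.1** The function $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, exceeds $1/2$ on $[0,1/2]$ and vanishes on $[1,\infty)$.
* **L.1** $\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_q\ge C_0(\log n/n)^{1/d}$, with $\varepsilon_0$ small enough and $C_0$ large enough.

The results on locking need one more assumption.

* **L.2** We have $q\ge2$, $p_{q-1}\ge2$ and $n\varepsilon^d\ge(\log n)^{20m}$. The ratio $\varsigma=\varepsilon_{q-1}/\varepsilon_q$ lies in a fixed compact subset of $(1,\infty)$.

Constants, including $\varepsilon_0$ and $C_0$, never depend on $n$, $\tau$ or the length-scales. They may depend on the other fixed data, and on $g$ when $g$ is fixed.

### 3.3 Main results

#### 3.3.1 Rates in the fully supervised problem

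Define

$$\Phi=\tau+\frac{\varepsilon^{2p}}\tau+\frac1{\sqrt{n\tau^{d/(2p)}}}+\chi.$$

**Theorem 3.1 (Exact order of the error).**

1. If $\varepsilon^{2p}\le\tau\le1$ and $\|g\|_{H^{2p}}\le1$, then
$$\mathsf E(g)\lesssim\Phi+\frac{\chi^2}{\varepsilon^2}+\tau\Theta\Big(1+\frac{\varepsilon+\delta_*^2}{\tau^{1/p}}\Big).\tag{3.2}$$
2. If $\varepsilon^{2p}\le\tau\le1$ and $\Theta\lesssim1$, then the right side of (3.2) is $O(\Phi)$, and every nonconstant $g\in C^\infty$ satisfies
$$\mathsf E(g)\asymp\Phi.$$
3. If $g\in C^\infty$, $\alpha>1$, $0<\tau\le1$ and $n\varepsilon^{d+4p-2}\gtrsim\log n$, then $\|u_{n,\tau}-g\|\lesssim\tau+\varepsilon^{2p}/\tau$ with probability at least $1-Cn^{-\alpha}$.

Part 3 already implies (1.1), since $\varepsilon^{2p}\le\varepsilon_1^{2p_1}$. Part 2 shows that the coarser scales do not affect the order of the error. The restriction $\tau\ge\varepsilon^{2p}$ loses nothing, because $\mathsf E(g)\asymp1$ for smaller $\tau$ (Proposition 4.8).

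**Corollary 3.2 (Optimal rate).** Let $p\ge2$, and set

$$r_n=n^{-2p/(4p+d)}\quad(d\le4),\qquad r_n=n^{-p/(2p+d-2)}\quad(d\ge4).$$

The choice $\tau=\varepsilon^p=r_n$ gives $\sup_{\|g\|_{H^{2p}}\le1}\mathsf E(g)\lesssim r_n$, whatever the coarser scales. For every choice of $\tau\in(0,1]$ and of scales satisfying L.1, this supremum is $\gtrsim r_n$.

For $d\le4$, $r_n$ is the classical minimax rate for functions with $2p$ derivatives [8].

#### 3.3.2 Locking

**Theorem 3.3 (Locking).** Assume L.2 and let $\alpha>1$. With probability at least $1-Cn^{-\alpha}$,

$$\langle\phi,\mathcal L\phi\rangle\ge c(1+\theta)\langle\phi,A\phi\rangle\qquad\text{for all }\phi:\Omega_n\to\mathbb R.\tag{3.3}$$

On the same event, the second eigenvalue of $\mathcal L$ is at least $c(1+\theta)$. Moreover, for all labels and all $\tau$,

$$\Big\|u_{n,\tau}-\frac1n\sum_iy_i\Big\|\le\frac{\|y\|}{1+c\tau(1+\theta)}.$$

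**Corollary 3.4 (Consistency and rates under locking).** Assume L.2 and let $g\in C^\infty$ be nonconstant.

1. Along a sequence of parameters, $\mathsf E(g)\to0$ if and only if $\varepsilon^{2p}/\tau\to0$ and $\tau(1+\theta)\to0$.
2. Let $d\ge3$, $n\varepsilon^{d+1}\ge\log n$ and $\tau\ge\varepsilon^p$. If $n\varepsilon^{d+2}\ge1$ or $\tau\ge\varepsilon^{2m-2}$, then $\mathsf E(g)\asymp\min\{1,\Phi+\tau\theta\}$.

If $\theta\to\infty$ and $\tau=\theta^{-1/2}$, then $\Phi\to0$ but $\mathsf E(g)\not\to0$. So the condition $\Theta\lesssim1$ in Theorem 3.1 cannot be weakened when $d\ge3$ and $p_{q-1}\ge2$. A single graph never locks: for $q=1$ the spectral theorem gives $\|g-Sg\|^2\lesssim\tau^{1/p}\langle g,Ag\rangle$.

**Remark 3.5 (Spectral convergence).** The proposition on convergence of eigenpairs in [1] is stated under the condition $n\varepsilon^{d+4}/\log n\to\infty$. The choice $\varepsilon=n^{-1/(d+5)}$, $\varepsilon_{q-1}=2\varepsilon$ satisfies it. If $p_{q-1}\ge4$, however, then $\theta\to\infty$ and the second eigenvalue diverges. That proposition therefore needs a stronger lower bound on $\varepsilon$ for such powers.

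## 4 Proofs

We take $\alpha$ as large as needed and work on the event $G$ of Lemma 4.1. The letter $X$ denotes a nonnegative random variable with $\mathbb EX^2\lesssim1$. It may change from line to line, but it never depends on the test function.

We use the averaged and the translation-invariant operators

$$\bar A_k\psi(x)=\int K_k(x-y)(\psi(x)-\psi(y))\,d\mu(y),\qquad L_k\psi(x)=\int K_k(x-y)(\psi(x)-\psi(y))\,dy,$$

and write $\bar A=\bar A_q$ and $\bar{\mathcal L}=\sum_k\lambda_k\bar A_k^{p_k}$. The symbol of $L_k$ is $\varepsilon_k^{-2}\sigma(\varepsilon_k\zeta)$, where

$$\sigma(\zeta)=\int_{\mathbb R^d}\eta(|w|)(1-\cos2\pi\zeta\cdot w)\,dw\asymp\min\{|\zeta|,1\}^2.$$

### 4.1 Regularity on the graph

Partition $\Omega$ into congruent cubes $Q$ of side $s\in[\varepsilon/(8\sqrt d),\varepsilon/(4\sqrt d)]$.

**Lemma 4.1 (Good event).** There is an event $G$, determined by the $x_i$, with $\mathbb P(G^c)\lesssim n^{-\alpha}$, on which the following hold.

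1. $\mu_n(Q)\asymp\varepsilon^d$ for every $Q$.
2. $\|\psi\|\asymp\|\psi\|_2$ for every $\psi\in\mathcal T$.
3. For all $k$, $i$ and all multi-indices $\beta$,
$$\Big|\frac1{n-1}\sum_{j\ne i}K_k(x_j-x_i)(x_j-x_i)^\beta-\rho(x_i)\int K_k(z)z^\beta dz\Big|\lesssim(1+|\beta|)\varepsilon_k^{|\beta|-2}(\varepsilon_k+\delta_*).$$

In particular, taking $\beta=0$, the operator $A_k$ has norm $O(\varepsilon_k^{-2})$ on $L^2(\mu_n)$ and on $L^\infty(\mu_n)$.

*Proof.* Part 1 follows from Bernstein's inequality. For part 2, apply the matrix Chernoff inequality to the Gram matrix of the $e_\zeta$. Its summands have norm $O(\delta^2)$, and its mean has spectrum in $[\min\rho,\max\rho]$.

For part 3, condition on $x_i$. The summands are $O(\varepsilon_k^{|\beta|-2-d})$ and have variance $O(\varepsilon_k^{2|\beta|-4-d})$. Their mean differs from the stated integral by $O(\varepsilon_k^{|\beta|-1})$. Apply Bernstein's inequality with failure probability $2n^{-(\alpha+2)(1+|\beta|)}$, and sum over $k$, $i$ and $\beta$. ∎

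For $\phi:\Omega_n\to\mathbb R$, let $\tilde\phi\in\mathcal T$ be its orthogonal projection onto $\mathcal T$ in $L^2(\mu_n)$. Put

$$N(\phi)=\varepsilon\|A\phi\|+(\varepsilon+\delta_*)\|A^{1/2}\phi\|.$$

**Lemma 4.2 (Discrete regularity).** On $G$, every $\phi$ satisfies $\|\tilde\phi\|_2\lesssim\|\phi\|$ and

$$\|\nabla\tilde\phi\|_2+\varepsilon^{-1}\|\phi-\tilde\phi\|\asymp\|A^{1/2}\phi\|,\tag{4.1}$$

$$\varepsilon\|\nabla^2\tilde\phi\|_2+\varepsilon^{-1}\|\phi-\tilde\phi\|+\varepsilon\max_k\|A_k\phi\|\lesssim N(\phi)\lesssim\|A^{1/2}\phi\|.\tag{4.2}$$

The ordered eigenvalues of $A$ satisfy $a_j\gtrsim\min\{j^{2/d},\varepsilon^{-2}\}$ for $j\ge2$.

*Proof.* The bound on $\|\tilde\phi\|_2$ and the last inequality in (4.2) follow directly from Lemma 4.1.

*First derivatives.* Let $\phi^\square$ equal, on each cube $Q$, the empirical mean $\phi_Q$ of $\phi$ on $Q$. For two points in equal or touching cubes, $K_q\ge\varepsilon^{-d-2}/2$. Therefore

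$$\|\phi-\phi^\square\|^2+\varepsilon^d\sum_{Q,Q'\text{ touching}}|\phi_Q-\phi_{Q'}|^2\lesssim\varepsilon^2\|A^{1/2}\phi\|^2.$$

Hence $\|\phi^\square(\cdot+z)-\phi^\square\|_2\lesssim\varepsilon\|A^{1/2}\phi\|$ for $|z|\le s$. Averaging the square over $z$ gives

$$\sum_\zeta\min\{\varepsilon|\zeta|,1\}^2|\widehat{\phi^\square}(\zeta)|^2\lesssim\varepsilon^2\|A^{1/2}\phi\|^2.$$

So the Fourier truncation $\psi\in\mathcal T$ of $\phi^\square$ satisfies $\|\nabla\psi\|_2+\varepsilon^{-1}\|\phi^\square-\psi\|_2\lesssim\|A^{1/2}\phi\|$. Applying (2.1) to $\psi-\phi_Q$ on each cube yields $\|\phi-\psi\|\lesssim\varepsilon\|A^{1/2}\phi\|$. Both $\|\phi-\tilde\phi\|$ and $\|\tilde\phi-\psi\|$ are at most $\|\phi-\psi\|$, and $\|\nabla(\tilde\phi-\psi)\|_2\lesssim\varepsilon^{-1}\|\tilde\phi-\psi\|$. This proves "$\lesssim$" in (4.1).

For the converse, (2.1) gives

$$\|A^{1/2}\tilde\phi\|^2\lesssim\frac1n\sum_i\sup_{B(x_i,\varepsilon)}|\nabla\tilde\phi|^2\lesssim\|\nabla\tilde\phi\|_2^2,$$

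while $\|A^{1/2}(\phi-\tilde\phi)\|\lesssim\varepsilon^{-1}\|\phi-\tilde\phi\|$.

*Eigenvalues.* Let $1\le r\le1/\varepsilon$. If $\tilde\phi$ has no frequency $|\zeta|<r$, then (4.1) gives $\|\phi\|\lesssim r^{-1}\|A^{1/2}\phi\|$. This imposes $O(r^d)$ linear conditions on $\phi$, and only one when $r=1$. The min-max principle gives the claim.

*Second derivatives.* Let $\psi$ have frequencies $|\zeta|\le1/\varepsilon_k$. Expand $\psi(x_j)$ in its Taylor series at $x_i$ and use parts 2 and 3 of Lemma 4.1:

$$\|A_k\psi-\rho L_k\psi\|\lesssim\sum_{\beta\ne0}\frac{1+|\beta|}{\beta!}\varepsilon_k^{|\beta|-2}(\varepsilon_k+\delta_*)\Big(\frac{2\pi}{\varepsilon_k}\Big)^{|\beta|-1}\|\nabla\psi\|_2\lesssim\Big(1+\frac{\delta_*}\varepsilon\Big)\|\nabla\psi\|_2.\tag{4.3}$$

Put $w=\phi-\tilde\phi$. Since $\tilde w=0$, (4.1) gives $\|w\|\lesssim\varepsilon\|A^{1/2}w\|$. As $1/\rho$ is Lipschitz and $\varepsilon$ is small,

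$$\langle Aw,w/\rho\rangle\ge c\|A^{1/2}w\|^2-C\|A^{1/2}w\|\|w\|\gtrsim\varepsilon^{-2}\|w\|^2.$$

Because $w$ is orthogonal to $L_q\tilde\phi\in\mathcal T$, the left side equals $\langle A\phi-(A\tilde\phi-\rho L_q\tilde\phi),w/\rho\rangle$. By (4.1) and (4.3), $\|w\|\lesssim\varepsilon N(\phi)$. Using (4.3) again,

$$\|\nabla^2\tilde\phi\|_2\lesssim\|\rho L_q\tilde\phi\|\lesssim\|A\phi\|+\varepsilon^{-2}\|w\|+\varepsilon^{-1}N(\phi)\lesssim\varepsilon^{-1}N(\phi).$$

To bound $A_k\phi$, split $\tilde\phi$ at frequency $1/\varepsilon_k$. Apply (4.3) to the low part. The high part has norm $O(\varepsilon_k^2\|\nabla^2\tilde\phi\|_2)$. To it and to $w$, apply $\|A_k\|\lesssim\varepsilon_k^{-2}\le\varepsilon^{-2}$. ∎

### 4.2 The averaged operators

Let $\Lambda$ be the Fourier multiplier $1+\min\{|\zeta|,1/\varepsilon\}^2$. Write $T\in\mathcal O(0)$ if $T$ and each of its iterated commutators with $\partial_1,\dots,\partial_d$ are bounded on $L^2(\Omega)$, uniformly in the parameters. By Schur's test, this is equivalent to the Fourier matrix of $T$ being $O_J(\langle\zeta-\zeta'\rangle^{-J})$ for every $J$.

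Put $\mathcal O(a)=\mathcal O(0)\Lambda^a$. Since $\Lambda(\zeta)\lesssim\Lambda(\zeta')\langle\zeta-\zeta'\rangle^2$, we have $\mathcal O(a)\mathcal O(b)\subset\mathcal O(a+b)$. Also $\mathcal O(a)\subset\mathcal O(b)$ for $a\le b$, and $\varepsilon^2\mathcal O(1)\subset\mathcal O(0)$. Operators in $\mathcal O(1)$ are uniformly bounded from $H^{j+2}$ to $H^j$.

**Lemma 4.3 (Ellipticity).** We have $\bar A_k\in\mathcal O(1)$, $(\bar A+1)^{-1}\in\mathcal O(-1)$ and $(\bar{\mathcal L}+1)^{-1}\in\mathcal O(-p)$.

*Proof.* The first claim follows from $\bar A_k\psi=L_k(\rho\psi)-\psi L_k\rho$.

Suppose that $T\in\mathcal O(a)$ is self-adjoint on $L^2(dx)$ and $T\ge c\Lambda^a$. Then $T_0=\Lambda^{-a/2}T\Lambda^{-a/2}\in\mathcal O(0)$ has a bounded inverse. Iterating the identity $[\partial,T_0^{-1}]=-T_0^{-1}[\partial,T_0]T_0^{-1}$ shows that $T^{-1}\in\mathcal O(-a)$.

This applies to $T=\rho(\bar A+1)$, whose quadratic form dominates that of $c(L_q+1)\ge c'\Lambda$. The second claim follows. Consequently the positive operator $(\bar A+1)^{-p}\rho^{-1}$ lies in $\mathcal O(-p)$, so it is at most $C\Lambda^{-p}$. Taking inverses, we obtain

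$$\rho(\bar{\mathcal L}+1)\ge c\rho(\bar A+1)^p\ge c'\Lambda^p,$$

which gives the third claim. ∎

### 4.3 Random fluctuations

A *kernel* is a deterministic function $W\in L^2(\Omega\times\Omega)$ with $\int W(x,z)\,d\mu(z)=0$. Operators act on its first variable. We define

$$[W](x_i)=\frac1{n-1}\sum_{j\ne i}W(x_i,x_j),\qquad\|W\|_*=n^{-1/2}\big(\|W\|_2+\|\mathsf DW\|_2\big),\qquad\mathsf D=\nabla_x+\nabla_z.$$

Then $\mathbb E\|[W]\|^2\asymp\|W\|_2^2/n$. Since $\mathsf D(TW)=T\mathsf DW+[\nabla,T]W$, we have $\|TW\|_*\lesssim\|W\|_*$ for $T\in\mathcal O(0)$.

For a function $\gamma$, let $R_k\gamma(x,z)=K_k(x-z)(\gamma(x)-\gamma(z))-\bar A_k\gamma(x)$. Then

$$A_k\gamma=\bar A_k\gamma+[R_k\gamma].\tag{4.4}$$

**Lemma 4.4 (First-order fluctuations).** For deterministic $\gamma$ and $M\ge1$,

$$\|[R_k\gamma]\|\le X\delta\varepsilon^{-1}\|\nabla\gamma\|_2,\qquad\|\Lambda^{-1}R_k\gamma\|_*\lesssim\chi\|\gamma\|_{H^3},\tag{4.5}$$

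$$\|(A+M)^{-1/2}[R_q\gamma]\|\le X\delta\big(\|\nabla\gamma\|_2+M^{-1/2}\|\gamma\|_{H^2}\big).\tag{4.6}$$

*Proof.* Let $R^0\gamma(x,z)=K_k(x-z)(\gamma(x)-\gamma(z))$. Then $\|R^0\gamma\|_2\lesssim\varepsilon^{-1-d/2}\|\nabla\gamma\|_2$, which gives the first bound.

Up to a phase, the $\zeta$-th Fourier coefficient of $R^0\gamma(\cdot,z)$ is

$$-L_k\gamma(z)+\int K_k(w)(\gamma(z+w)-\gamma(z))(e_{-\zeta}(w)-1)\,dw.$$

Its $L^2(dz)$ norm is $O(\langle\zeta\rangle\|\gamma\|_{H^2})$. Use this for $|\zeta|\le1/\varepsilon$, and use the bound on $\|R^0\gamma\|_2$ for the other frequencies:

$$\|\Lambda^{-1}R^0\gamma\|_2^2\lesssim(n\chi^2+\varepsilon^{2-d})\|\gamma\|_{H^2}^2\lesssim n\chi^2\|\gamma\|_{H^2}^2.$$

The second bound follows, because $\mathsf DR^0\gamma=R^0\nabla\gamma$ and $\|\bar A_k\gamma\|_{H^1}\lesssim\|\gamma\|_{H^3}$.

For (4.6), test against $\phi$. By (4.1) and (4.5), the part $\phi-\tilde\phi$ contributes at most $X\delta\|\nabla\gamma\|_2\|A^{1/2}\phi\|$. Next, the variable

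$$\langle[R_q\gamma],e_\zeta\rangle=\tfrac12\mathsf U\big(K_q(x-y)(\gamma(x)-\gamma(y))(e_\zeta(x)-e_\zeta(y))\big)-\langle\bar A\gamma,e_\zeta\rangle$$

is centered, where we extend $\langle\cdot,\cdot\rangle$ bilinearly. By (2.2), its variance is at most $Cn^{-1}(|\zeta|^2\|\nabla\gamma\|_2^2+\|\gamma\|_{H^2}^2)$. Expand $\tilde\phi$ in its $O(\varepsilon^{-d})$ Fourier modes and apply Cauchy–Schwarz with weights $|\zeta|^2+M$. Since $\|\nabla\tilde\phi\|_2^2+M\|\tilde\phi\|_2^2\lesssim\|(A+M)^{1/2}\phi\|^2$, we obtain (4.6). ∎

For a kernel $W$, define

$$t_k(W)=A_k[W]-[\bar A_kW],\qquad Q_W(\psi)=\langle[W],\psi\rangle-\frac1n\sum_l\int\psi(x)W(x,x_l)\,d\mu(x).$$

Apart from one term of the form $Q$, the remainder $t_k(W)$ is smaller by a factor $\varepsilon$ in a weak norm than in $L^2(\mu_n)$. In the next subsection, the $Q$ terms of the different scales will cancel to leading order.

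**Lemma 4.5 (Second-order remainder).** For all $\psi\in\mathcal T$ and $\phi:\Omega_n\to\mathbb R$,

$$\|t_k(W)\|\le X\chi\varepsilon^{-3}\|W\|_*,\qquad|Q_W(\psi)|\le X\chi\|W\|_*\|\psi\|_{H^1},\tag{4.7}$$

$$|\langle t_k(W),\phi\rangle+Q_{\bar A_kW}(\tilde\phi)|\le X\chi\varepsilon^{-2}\|W\|_*\big(\|\phi\|+N(\phi)\big),\tag{4.8}$$

$$\|(A+1)^{-1/2}t_k(W)\|\le X\chi\varepsilon^{-2}\|W\|_*.\tag{4.9}$$

*Proof.* Write $K=K_k$. Its $L^1$, $L^2$ and $L^\infty$ norms are $O(\varepsilon^{-2})$, $O(\varepsilon^{-2-d/2})$ and $O(\varepsilon^{-2-d})$. The same bounds, multiplied by $\varepsilon$, hold for $\varepsilon_kK$.

*Proof of (4.7).* Condition on $x_1=x$ and put $F_x(y,z)=K(x-y)(W(x,z)-W(y,z))$. With $\mathsf U$ taken over $x_2,\dots,x_n$,

$$A_k[W](x)=\frac{n-2}{n-1}\mathsf U(F_x)+\frac1{(n-1)^2}\sum_{j\ge2}K(x-x_j)\big(W(x,x_j)-W(x_j,x)\big).$$

The function $F_x$ is centered in $z$, and its $\{z\}$-component contributes exactly $[\bar A_kW](x)$ to $\mathsf U(F_x)$. Three errors remain. After integration in $x$, their second moments are bounded, up to constants, as follows:

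* the $\{y,z\}$-component, by $n^{-2}\|K\|_2^2\|W\|_2^2$;
* the error from the prefactor, by $n^{-3}\varepsilon^{-4}\|W\|_2^2$;
* the last sum, by $n^{-2}(\|K\|_2^2+n^{-1}\|K\|_\infty^2)\|W\|_2^2$.

Each is $O(\delta^2\varepsilon^{-4}\|W\|_*^2)$. Since $\delta\lesssim\chi/\varepsilon$, the first bound follows.

The variable $Q_W(e_\zeta)$ is the U-statistic of the second-order component of $e_\zeta(x)W(x,z)$. Hence $\mathbb E|Q_W(e_\zeta)|^2\lesssim\|W\|_*^2/n$. Cauchy–Schwarz with weights $\langle\zeta\rangle^2$ gives the second bound.

*Proof of (4.8).* Put $T(\psi)=\langle t_k(W),\psi\rangle+Q_{\bar A_kW}(\psi)$ and $\Gamma(x,y)=K(x-y)(\psi(x)-\psi(y))$. By self-adjointness of $A_k$ and $\bar A_k$,

$$T(\psi)=\frac{n-2}{n-1}\mathsf U\big(\Gamma(x,y)W(x,z)\big)-\frac1n\sum_l\int\bar A_k\psi(x)\,W(x,x_l)\,d\mu(x)+\frac{\mathsf U\big(\Gamma(x,y)W(x,y)\big)}{n-1}.$$

Only components containing $z$ occur in the first U-statistic. The middle term cancels the $\{z\}$-component, up to a factor $1/(n-1)$.

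Take $\psi=e_\zeta$, so that $|\Gamma|\le2\pi|\zeta|\varepsilon_kK$, and set $b=|\zeta|\varepsilon^{-1}\|W\|_2$. By Young's inequality, the components $\{z\}$, $\{x,z\}$ and $\{y,z\}$ have norm $O(b)$, and the component $\{x,y,z\}$ has norm $O(\varepsilon^{-d/2}b)$. In the last U-statistic, the first-order components have norm $O(\varepsilon^{-d/2}b)$ and the second-order component has norm $O(\varepsilon^{-d}b)$. Since $n\varepsilon^d\ge1$, (2.2) gives

$$\operatorname{Var}T(e_\zeta)\lesssim n^{-2}b^2\le n^{-1}|\zeta|^2\varepsilon^{-2}\|W\|_*^2.$$

By Cauchy–Schwarz with weights $\langle\zeta\rangle^4$, for all $\psi\in\mathcal T$,

$$|(T-\mathbb ET)(\psi)|\le X\chi\varepsilon^{-1}\|W\|_*\|\psi\|_{H^2}.$$

For the mean, put $W^\rho(x,y)=\rho(x)\rho(y)W(x,y)$. Then

$$\mathbb ET(\psi)=\frac1{n-1}\iint K(w)\psi(x)\big(W^\rho(x,x-w)-W^\rho(x+w,x)\big)\,dx\,dw.$$

The two arguments of $W^\rho$ differ by the diagonal shift $(w,w)$. Hence

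$$|\mathbb ET(\psi)|\lesssim n^{-1}\|\varepsilon_kK\|_2\|\mathsf DW^\rho\|_2\|\psi\|_2\lesssim\chi\varepsilon^{-2}\|W\|_*\|\psi\|_2.$$

The left side of (4.8) equals $|T(\tilde\phi)+\langle t_k(W),\phi-\tilde\phi\rangle|$. The last two bounds, (4.2) and (4.7) now give (4.8).

Finally, (4.9) follows by duality from (4.7) and (4.8). Here we use $\|\bar A_kW\|_*\lesssim\varepsilon^{-2}\|W\|_*$ and $\|\tilde\phi\|_{H^1}+N(\phi)\lesssim\|(A+1)^{1/2}\phi\|$. ∎

### 4.4 A common correction for all scales

**Proposition 4.6 (Corrected target).** Let $p\ge2$ and $\|g\|_{H^{2p}}\le1$. There is a random $U:\Omega_n\to\mathbb R$ such that, on $G$ and for all $\phi$,

$$\|U-g\|\le X(\chi+\chi^2\varepsilon^{-2}),\qquad|\langle\mathcal LU,\phi\rangle|\le X\big((1+\Theta)\|\phi\|+\Theta N(\phi)\big).$$

*Proof.* For a pair $\mathbf w=(\gamma,W)$ consisting of a function and a kernel, put

$$[\mathbf w]=\gamma+[W],\qquad\mathbf A_k\mathbf w=(\bar A_k\gamma,\ \bar A_kW+R_k\gamma).$$

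By (4.4),

$$A_k[\mathbf w]=[\mathbf A_k\mathbf w]+t_k(W).\tag{4.10}$$

*Step 1: the ansatz.* Let $\ell=p-m\ge0$. Let $V$ be a kernel with $\|V\|_*\lesssim\chi$, to be chosen in Step 3. Define $\mathbf u_j=(g_j,V_j)$ for $0\le j\le\ell$ by

$$g_j=(\bar A+1)^jg,\qquad V_\ell=V,\qquad V_j=(\bar A+1)^{-1}(V_{j+1}-R_qg_j).$$

Then $(\mathbf A_q+1)\mathbf u_j=\mathbf u_{j+1}$. Lemma 4.3 and (4.5) give $\|V_j\|_*\lesssim\chi$. Set $U=(A+1)^{-\ell}[\mathbf u_\ell]$. By (4.10) and (4.9),

$$\varrho:=U-[\mathbf u_0]=-\sum_{j<\ell}(A+1)^{-j-1}t_q(V_j),\qquad\|(A+1)^{1/2}\varrho\|\le X\chi^2\varepsilon^{-2}.$$

This proves the bound on $U-g=[V_0]+\varrho$.

*Step 2: reduction to powers at most $m$.* By polynomial division,

$$\lambda_qt^p=(t+1)^\ell\sum_{j=1}^mc_jt^j+P_0(t),\qquad\deg P_0\le\ell.$$

Therefore

$$\mathcal LU=P_0(A)U+\sum_{k<q}\lambda_kA_k^{p_k}\varrho+\sum_{(c,k,j,\mathbf w)}c\,A_k^j[\mathbf w].\tag{4.11}$$

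The last sum runs over the tuples $(c_j,q,j,\mathbf u_\ell)$ for $1\le j\le m$ and $(\lambda_k,k,p_k,\mathbf u_0)$ for $k<q$. In each tuple $1\le j\le m$, and the function in $\mathbf w$ is bounded in $H^{2m}$.

The first term of (4.11) has norm at most $C\|[\mathbf u_\ell]\|\le X$. For the second, (4.2) gives $\|A_k\varrho\|\le X\chi^2\varepsilon^{-3}\le X\Theta$, which handles $p_k=1$. For $p_k\ge2$,

$$|\langle A_k^{p_k}\varrho,\phi\rangle|\lesssim\varepsilon^{4-2m}\|A_k\varrho\|\|A_k\phi\|\le X\Theta N(\phi).$$

For each tuple, write $\mathbf A_k^i\mathbf w=(\gamma_i,W_i)$. By (4.5), $\|W_i\|_*\lesssim\chi\varepsilon^{-2i}$ for $i\le j-1$. Iterating (4.10) gives

$$A_k^j[\mathbf w]=A_k\gamma_{j-1}+\sum_{i\le j-2}A_k^{j-1-i}t_k(W_i)+[\bar A_kW_{j-1}]+t_k(W_{j-1}).\tag{4.12}$$

The first term satisfies $\|A_k\gamma_{j-1}\|\le X(1+\delta/\varepsilon)\le X(1+\Theta)$, because $\delta^2/\varepsilon^2\le\theta$. For $i\le j-2$, move one factor $A_k$ onto $\phi$ and use (4.2) and (4.7):

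$$|\langle A_k^{j-1-i}t_k(W_i),\phi\rangle|\le X\varepsilon^{-2(j-2-i)}\cdot\chi^2\varepsilon^{-3-2i}\cdot\varepsilon^{-1}N(\phi)\le X\Theta N(\phi).$$

Put $Z=\sum c\,\bar A_kW_{j-1}$, summed over all tuples. By (4.8) and linearity, the last two terms of (4.12) contribute in total

$$\langle[Z],\phi\rangle-Q_Z(\tilde\phi),\tag{4.13}$$

up to an error of at most $X\Theta(\|\phi\|+N(\phi))$.

*Step 3: the choice of $V$.* The kernel $Z$ is an affine function of $V$:

$$Z=Z_0+(\bar{\mathcal L}-P_0(\bar A))(\bar A+1)^{-\ell}V.$$

To estimate $Z_0$, take $V=0$ in

$$\bar A_kW_{j-1}=\bar A_k^jW_0+\sum_{i\le j-2}\bar A_k^{j-1-i}\Lambda\,(\Lambda^{-1}R_k\gamma_i).$$

Every term is an operator in $\mathcal O(m)$ applied to a kernel of $*$-norm $O(\chi)$. Hence $\|\Lambda^{-m}Z_0\|_*\lesssim\chi$. Choose

$$V=-(\bar A+1)^\ell(\bar{\mathcal L}+1)^{-1}Z_0.$$

By Lemma 4.3 this operator lies in $\mathcal O(-m)$, so $\|V\|_*\lesssim\chi$, as required. With this choice,

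$$Z=-(1+P_0(\bar A))(\bar A+1)^{-\ell}V,\qquad\text{so}\qquad\|Z\|_*\lesssim\chi.$$

By (4.7), the quantity (4.13) is bounded by $X(\chi+\chi^2\varepsilon^{-1})\|\phi\|\le X(1+\Theta)\|\phi\|$. ∎

We also need a cruder estimate that is uniform in the frequency of the target.

**Lemma 4.7 (Energy bound).** Let $1\le M\le\varepsilon^{-2}$, and suppose $\|\psi\|_{H^j}\lesssim M^{j/2}$ for $0\le j\le2p$. Then, on $G$,

$$\|\psi-S\psi\|\le X\Big(\delta+\sqrt{\tau(M^p+\theta M)}\Big).$$

*Proof.* Put $\psi_j=(\bar A+M)^j\psi$ and $U=(A+M)^{-p}\psi_p$. Then $\|A^{p/2}U\|\le XM^{p/2}$. By (4.4) and (4.6),

$$e:=\psi-U=\sum_{j<p}(A+M)^{-j-1}[R_q\psi_j],\qquad\|(A+M)^{1/2}e\|\le X\delta M^{1/2}.$$

In particular $\|e\|\le X\delta$. For $k<q$, (4.2) gives

$$\|A_k^{p_k/2}e\|\lesssim\|e\|+\varepsilon^{2-m}\|A_ke\|\le X\sqrt{\theta M}.$$

With $j=\lfloor p_k/2\rfloor$, we have

$$A_k^j\psi=\bar A_k^j\psi+\sum_{i<j}A_k^{j-1-i}[R_k\bar A_k^i\psi].\tag{4.14}$$

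By (4.5), the sum has norm at most $X\delta\varepsilon^{1-2j}M^{1/2}$. If $p_k$ is odd, apply $A_k^{1/2}$ to (4.14), using $\mathbb E\|A_k^{1/2}\gamma\|^2\lesssim\|\nabla\gamma\|_2^2$ on the first term. In both cases,

$$\|A_k^{p_k/2}\psi\|\le X(M^{p/2}+\sqrt{\theta M}).$$

Hence $\langle U,\mathcal LU\rangle\le X^2(M^p+\theta M)$. The minimizing property of $S\psi$ gives $\|\psi-S\psi\|^2\le\|e\|^2+\tau\langle U,\mathcal LU\rangle$, which concludes the proof. ∎

### 4.5 Rates in the fully supervised problem

**Proposition 4.8 (Lower bounds).** Let $g\in C^\infty$ be nonconstant and $0<\tau\le1$. Then

$$\mathsf E(g)\gtrsim\min\{1,\ \tau+\varepsilon^{2p}/\tau+\varepsilon\delta\}.\tag{4.15}$$

If moreover $\tau\ge\varepsilon^{2p}$ and $\tau\theta\lesssim h^2$, then $\mathsf E(g)\gtrsim(nh^d)^{-1/2}$.

*Proof.* On $G$, we have $\mathcal L\ge c$ on the orthogonal complement of the constants. So $\|g-Sg\|\gtrsim\tau\|g-\langle g,1\rangle\|$, and $\mathsf E(g)\gtrsim\tau$. Also $\mathcal L\lesssim\varepsilon^{-2p}$, so (3.1) gives $\mathsf E(g)\gtrsim\min\{1,\varepsilon^{2p}/\tau\}$. We may now assume $\tau\ge\varepsilon^{2p}$.

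*The term $\varepsilon\delta$.* Since $\nabla g\not\equiv0$, Taylor's formula gives $\mathbb E\|[R_qg]\|^2\gtrsim\delta^2\varepsilon^{-2}$. As $|[R_qg]|\lesssim n/\varepsilon$, this remains true after restriction to $G$.

Let $P$ be the spectral projection of $A$ onto $[M,\infty)$, where $M=c_1\varepsilon^{-2}$. By (4.6),

$$\mathbb E1_G\|(1-P)[R_qg]\|^2\le Cc_1\delta^2\varepsilon^{-2}.$$

Fix $c_1$ so small that $\mathbb E1_G\|P[R_qg]\|^2\gtrsim\delta^2\varepsilon^{-2}$. By (4.4) and (4.5),

$$\|P\bar A^jg\|\lesssim\varepsilon^2(\|P\bar A^{j+1}g\|+X\delta/\varepsilon).$$

Iterating gives $\|P\bar Ag\|\le X(\varepsilon^{2p-2}+\varepsilon\delta)$. Since $P[R_qg]=APg-P\bar Ag$ and $\varepsilon$ is small,

$$\varepsilon\delta\lesssim(\mathbb E1_G\|Pg\|^2)^{1/2}+\varepsilon^{2p}.$$

Put $b=\|g-Sg\|$. Then $\tau\langle Sg,\mathcal LSg\rangle=\langle Sg,g-Sg\rangle\lesssim b$, so

$$\|Pg\|\le b+\|PSg\|\lesssim b+\varepsilon^p\sqrt{b/\tau}\lesssim b+\varepsilon^{2p}/\tau.$$

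Thus $\varepsilon\delta\lesssim\mathsf E(g)+\varepsilon^{2p}/\tau\lesssim\mathsf E(g)$, which proves (4.15).

*The variance.* Part 2 of Lemma 4.1 gives $\sum_{|\zeta|\le1/\varepsilon}\|Se_\zeta\|^2\lesssim\operatorname{tr}S^2$ on $G$. We also have $\operatorname{tr}S^2\ge1$. Hence, for $0<r\le1/\varepsilon$,

$$\mathbb E\|e_\zeta-Se_\zeta\|^2\le\tfrac14\ \text{ for all }\langle\zeta\rangle\le r\quad\Longrightarrow\quad\mathbb E\operatorname{tr}S^2\gtrsim r^d.\tag{4.16}$$

If $\tau\theta\lesssim h^2$, Lemma 4.7 with $M=\langle\zeta\rangle^2$ verifies the hypothesis for $r=c/h$ with $c$ small. The claim follows from (3.1). ∎

*Proof of Theorem 3.1.* Let $\tau\ge\varepsilon^{2p}$. Since $\mathcal L\ge\lambda_qA^p$, Lemma 4.2 and the min-max principle give, on $G$,

$$\operatorname{tr}S^2\lesssim h^{-d}+\sum_{h^{-d}<j\le\varepsilon^{-d}}(h^dj)^{-4p/d}+n(\varepsilon/h)^{4p}\lesssim h^{-d}+n(\varepsilon^{2p}/\tau)^2.\tag{4.17}$$

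Indeed, the sum is $O(h^{-d})$ if $d<4p$. Otherwise it is $O(\varepsilon^{-d}(\varepsilon/h)^{4p}\log n)$, and $\varepsilon^{-d}\log n\lesssim n$.

*Part 1.* If $p=1$, then $\|g-Sg\|\le\tau\|\mathcal Lg\|\le X\tau(1+\Theta)$ by (4.5). If $p\ge2$, take $U$ from Proposition 4.6 and write

$$g-Sg=(1-S)(g-U)+\tau S\mathcal LU.$$

For $\|w\|\le1$, the function $\phi=Sw$ satisfies $\|\phi\|\le1$ and $\tau\langle\phi,A^p\phi\rangle\lesssim1$. By interpolation, $\|A^{1/2}\phi\|\lesssim h^{-1}$ and $\|A\phi\|\lesssim h^{-2}$. So

$$N(\phi)\lesssim\omega:=1+(\varepsilon+\delta_*^2)h^{-2}.$$

Since $\langle S\mathcal LU,w\rangle=\langle\mathcal LU,\phi\rangle$, we obtain

$$\|g-Sg\|\le X(\chi+\chi^2\varepsilon^{-2}+\tau+\tau\Theta\omega).$$

On $G^c$, use $\|g-Sg\|\le\|g\|$ and $\operatorname{tr}S^2\le n$. Because $H^{2p}$ embeds in $L^r$ for some $r>2$, Hölder's inequality shows that $G^c$ contributes $O(1/n)$ to (3.1). Together with (4.17), this proves (3.2).

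*Part 2.* If $\Theta\lesssim1$, then $\chi\lesssim\varepsilon^2$, so $\chi^2\varepsilon^{-2}\lesssim\chi$. Also $n\varepsilon^{d+2}\gtrsim1$, so $n\varepsilon^{d+1}\gtrsim n^{1/(d+2)}$ and $\delta_*^2\lesssim\varepsilon$. By Young's inequality,

$$\tau\varepsilon h^{-2}=\tau^{1-\frac1{2p}}(\varepsilon^{2p}/\tau)^{\frac1{2p}}\le\tau+\varepsilon^{2p}/\tau.$$

Thus the right side of (3.2) is $O(\Phi)$.

Both lower bounds of Proposition 4.8 apply, since $\theta\lesssim1$. For $d\ge3$ we have $\chi\asymp\varepsilon\delta$. For $d\le2$ we have $\chi\lesssim n^{-2p/(4p+d)}\lesssim\tau+(nh^d)^{-1/2}$. Hence $\mathsf E(g)\gtrsim\Phi$.

*Part 3.* Here $\delta_*\lesssim\varepsilon^{2p-1}$. By Bernstein's inequality, with probability at least $1-Cn^{-\alpha}$, we have $\max_{\Omega_n}|[R_k\bar A_k^ig]|\lesssim\delta_*/\varepsilon$ for all $k$ and $i<p_k$. Identity (4.14) with $j=p_k$ then gives $\|\mathcal Lg\|\lesssim1$, and so $\|g-Sg\|\lesssim\tau$.

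By (4.17) and the bound on quadratic forms, $\|S\xi\|\lesssim\delta_*+\varepsilon^{2p}/\tau$ with the same probability. For $\tau<\varepsilon^{2p}$ this follows instead from $\operatorname{tr}S^2\le n$. Finally, $\delta_*\lesssim\varepsilon^p\le\tau+\varepsilon^{2p}/\tau$. ∎

*Proof of Corollary 3.2.* With $\tau=\varepsilon^p$ we have $h^2=\varepsilon$. For $d\le4$, the stated choice gives $\chi^2\lesssim(nh^d)^{-1}=r_n^2$. For $d\ge4$, it gives $(nh^d)^{-1}\lesssim\chi^2\asymp r_n^2$. In both cases L.1 holds for large $n$, $\Theta\lesssim\varepsilon^{2p-2m}\le1$ and $\Phi\asymp r_n$. Theorem 3.1 gives the upper bound.

Now take arbitrary parameters, and let $\mathsf E^*$ denote the supremum. By (4.15),

$$\mathsf E^*\gtrsim\varepsilon^p+(n\varepsilon^{d-2})^{-1/2},$$

which is $\gtrsim r_n$ for $d\ge4$. For $d\le4$, linearity gives $\mathbb E\|e_\zeta-Se_\zeta\|^2\lesssim(\mathsf E^*)^2\langle\zeta\rangle^{4p}$. So (4.16) applies with $r=c(\mathsf E^*)^{-1/(2p)}\le1/\varepsilon$. It yields $(\mathsf E^*)^2\gtrsim n^{-1}(\mathsf E^*)^{-d/(2p)}$, that is, $\mathsf E^*\gtrsim r_n$. ∎

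### 4.6 Locking

We construct local test functions on which the two averaged penalties almost cancel. The random part that survives detects the gradient of an arbitrary function on the point cloud.

*Proof of Theorem 3.3.* By Lemma 4.2, the nonzero eigenvalues of $A$ are bounded below, so $A\lesssim A^m\lesssim A^p\lesssim\mathcal L$. We may therefore assume $\theta\ge1$. Then $\varepsilon^m\le\delta$ and $\varepsilon\le n^{-1/(d+2m-2)}$.

Put $B_1=\varepsilon^2A_q$ and $B_2=\varepsilon^2A_{q-1}$. Their averaged versions are

$$\bar B_j\psi(x)=\int k_j(w)\rho(x+\varepsilon w)\big(\psi(x)-\psi(x+\varepsilon w)\big)\,dw,$$

where $k_1(w)=\eta(|w|)$ and $k_2(w)=\varsigma^{-d-2}\eta(|w|/\varsigma)$. The corresponding rescaled symbols are $\sigma_1=\sigma$ and $\sigma_2=\varsigma^{-2}\sigma(\varsigma\,\cdot)$.

*Step 1: test functions.* Consider operators of the form

$$\psi\mapsto\int a(x,w)\psi(x+\varepsilon s(w))\,d\nu(w),$$

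where the mass of $\nu$, the map $s$, and the amplitude $a$ with each of its $x$-derivatives are uniformly bounded. This class contains $\bar B_1$ and $\bar B_2$ and is closed under composition. The commutator of two members has amplitude

$$a(x,w)\,a'(x+\varepsilon s(w),w')-a'(x,w')\,a(x+\varepsilon s'(w'),w),$$

so it is $\varepsilon$ times a member. With $Y_j=\bar B_j^m$, the $m$-fold commutator $\sum_{i=0}^m(-1)^i\binom miY_2^iY_1Y_2^{m-i}$ is therefore $O(\varepsilon^m)$ on $L^\infty$.

Fix a nonzero real $\varphi\in C_c^\infty(\mathbb R^d)$. For $x_0\in\Omega$, let $\varphi_0=\varphi((\cdot-x_0)/\varepsilon)$ and

$$v_1=Y_2^m\varphi_0,\qquad v_2=\sum_{i=1}^m(-1)^{i+1}\binom miY_2^{i-1}Y_1Y_2^{m-i}\varphi_0,\qquad f_j=\bar B_j^{m-1}v_j.$$

These functions are bounded, and $\|\bar B_1f_1-\bar B_2f_2\|_\infty\lesssim\varepsilon^m\le\delta$. For a fixed large $R$, the ball $D=B(x_0,R\varepsilon)$ contains the $m\varsigma\varepsilon$-neighborhoods of their supports.

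Put $z=B_1f_1-B_2f_2$. For a bounded deterministic $\gamma$, Bernstein's inequality gives $\max_{\Omega_n}|(B_j-\bar B_j)\gamma|\lesssim\delta_*$ with probability $1-O(n^{-\alpha-1})$. Telescoping, we obtain with the same probability

$$|z|+\sum_{j=1}^2|B_j^{m-1}v_j-f_j|\lesssim\delta_*1_D\qquad\text{on }\Omega_n.\tag{4.18}$$

*Step 2: the first moment of $z$ is not small.* Define $\Xi_D=\varepsilon^{-d-1}\langle z,x-x_0\rangle\in\mathbb R^d$. Condition on the number $n_D$ of points in $D$, and assume $n_D\asymp n\varepsilon^d$, as holds on $G$. The rescaled points $w_i=(x_i-x_0)/\varepsilon$ in $D$ are then i.i.d., with a density within $O(\varepsilon)$ of the uniform density on $B(0,R)$.

For a unit vector $a$, symmetrization gives $a\cdot\Xi_D=c_D\mathsf U(H)$ with $c_D\asymp1$. Here $\mathsf U$ is taken over the $n_D$ rescaled points, and

$$H(w,w')=\sum_{j=1}^2(-1)^{j+1}k_j(w-w')\big(f_j(x_0+\varepsilon w)-f_j(x_0+\varepsilon w')\big)\,a\cdot(w-w').$$

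This kernel is bounded and symmetric. In particular, $|\Xi_D|\lesssim1$.

Freezing the density gives $f_j(x_0+\varepsilon w)=\rho(x_0)^{m^2+m-1}F_j(w)+O(\varepsilon)$, where

$$\widehat F_1=\sigma_1^{m-1}\sigma_2^{m^2}\widehat\varphi,\qquad\widehat F_2=\sigma_1^m\sigma_2^{m^2-1}\widehat\varphi.$$

Up to a factor $\asymp1$ and an error $O(\varepsilon)$, the conditional mean $\mathbb E[H\mid w]$ is therefore

$$H_0=((a\cdot w)k_2)*F_2-((a\cdot w)k_1)*F_1.$$

The Fourier transform of $(a\cdot w)k_j$ is $(2\pi i)^{-1}a\cdot\nabla\sigma_j$, so

$$\widehat H_0=(2\pi i)^{-1}\,\widehat\varphi\,\sigma_1^{m+1}\sigma_2^{m^2-1}\;a\cdot\nabla(\sigma_2/\sigma_1).$$

The radial function $\sigma_2/\sigma_1$ tends to $1$ at the origin and to $\varsigma^{-2}\ne1$ at infinity. This is where we use that the two scales differ. The other factors are nonzero almost everywhere, so $H_0\ne0$.

Moreover, $H_0$ is supported in $B(0,R)$ and has integral zero. By compactness in $(a,\varsigma)$, the variance of $\mathbb E[H\mid w]$ is bounded below.

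By (2.2), $\sqrt{n_D}\,\mathsf U(H)$ is the sum of a constant, a normalized sum of bounded i.i.d. variables with variance bounded below, and a remainder with second moment $O(1/n_D)$. The Berry–Esseen and Chebyshev inequalities give, for small $c>0$ and large $n$,

$$\mathbb P\big(|a\cdot\Xi_D|\ge c\delta\ \big|\ n_D\big)\ge\tfrac12.\tag{4.19}$$

*Step 3: many balls.* Let $J=(\log n)^2$. Partition $\Omega$ into congruent cubes $\mathcal C$ of side $\asymp J\varepsilon$, and place $\asymp J^d$ disjoint balls $D$ in each. Given all the counts $n_D$, the vectors $\Xi_D$ are independent.

Fix $\mathcal C$ and $a$. By Hoeffding's inequality, the event in (4.19) holds for at least a quarter of the balls in $\mathcal C$, except with probability $e^{-cJ^d}$. Take a union bound over the cubes and over a $1/n$-net of unit vectors. Since $|\Xi_D|\lesssim1$ and $\delta\ge n^{-1/2}$, we obtain

$$\sum_{D\subset\mathcal C}\varepsilon^d|a\cdot\Xi_D|^2\gtrsim\delta^2|a|^2|\mathcal C|\qquad\text{for all }\mathcal C\text{ and all }a\in\mathbb R^d.\tag{4.20}$$

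With probability at least $1-Cn^{-\alpha}$, the event $G$ occurs, (4.20) holds, and (4.18) holds for all the balls. The rest of the proof is deterministic.

*Step 4: testing an arbitrary $\phi$.* Write $N=N(\phi)$. Let $\ell_{\mathcal C}$ be the affine function with the same mean and the same mean gradient $a_{\mathcal C}$ as $\tilde\phi$ on $\mathcal C$. Poincaré's inequality, (2.1) and (4.2) give

$$\sum_{\mathcal C}\|\nabla\tilde\phi-a_{\mathcal C}\|_{L^2(\mathcal C)}^2\lesssim J^2N^2,\qquad\sum_{\mathcal C}\sum_{D\subset\mathcal C}\|1_D(\phi-\ell_{\mathcal C})\|^2\lesssim J^4\varepsilon^2N^2.\tag{4.21}$$

For $D\subset\mathcal C$, the identity $\langle z,1\rangle=0$ gives

$$\varepsilon^{d+1}a_{\mathcal C}\cdot\Xi_D=\sum_{j=1}^2(-1)^{j+1}\Big(\langle v_j,B_j^m\phi\rangle+\langle f_j-B_j^{m-1}v_j,B_j\phi\rangle\Big)-\langle z,\phi-\ell_{\mathcal C}\rangle.$$

Apply Cauchy–Schwarz with (4.18) and $\mu_n(D)\lesssim\varepsilon^d$. Then square, divide by $\varepsilon^d$ and sum over $D$. Using (4.20), (4.21) and $\|B_j\phi\|\lesssim\varepsilon N$, we find

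$$\varepsilon\delta\Big(\sum_{\mathcal C}|\mathcal C||a_{\mathcal C}|^2\Big)^{1/2}\lesssim\|B_1^m\phi\|+\|B_2^m\phi\|+\delta_*J^2\varepsilon N.$$

By (4.1), (4.2) and (4.21),

$$\|A^{1/2}\phi\|\lesssim\Big(\sum_{\mathcal C}|\mathcal C||a_{\mathcal C}|^2\Big)^{1/2}+JN.$$

Put $J_1=(\log n)^5$. Combining the last two displays with the definition of $N$ gives

$$\|B_1^{1/2}\phi\|\lesssim\delta^{-1}\big(\|B_1^m\phi\|+\|B_2^m\phi\|\big)+J_1\|B_1\phi\|+J_1(\varepsilon+\delta_*)\|B_1^{1/2}\phi\|.$$

The last term can be absorbed, since $J_1(\varepsilon+\delta_*)\to0$. For the middle term, we use that for every $\kappa>0$,

$$J_1t\le\kappa t^{1/2}+C_\kappa J_1^{2m-1}t^m\qquad(t\ge0),$$

and that $J_1^{2m-1}\le\delta^{-1}$ by L.2. Applying the spectral theorem and absorbing once more, we obtain

$$\delta^2B_1\lesssim B_1^{2m}+B_2^{2m}\lesssim B_1^m+B_2^m$$

as quadratic forms. Dividing by $\varepsilon^{2m}$ gives $\theta A\lesssim A^m+A_{q-1}^m\lesssim\mathcal L$, which proves (3.3). The remaining claims follow because $\mathcal L$ annihilates constants and $A\ge c$ on their orthogonal complement. ∎

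*Proof of Corollary 3.4.* By Theorem 3.3,

$$\mathsf E(g)\gtrsim\min\{1,\tau(1+\theta)\}.\tag{4.22}$$

Together with (4.15), this proves necessity in part 1. For sufficiency, Lemma 4.7 with $M=1$ and (4.17) give

$$\mathsf E(g)^2\lesssim\delta^2+\tau(1+\theta)+(\varepsilon^{2p}/\tau)^2,$$

and $\delta\to0$ by L.2.

In part 2 we have $\delta_*^2\le\varepsilon\le h^2$ and $\Theta\asymp\theta$. Moreover $\chi^2\varepsilon^{-2}\asymp\delta^2$, which is at most $\varepsilon\delta$ if $n\varepsilon^{d+2}\ge1$, and at most $\tau\theta$ if $\tau\ge\varepsilon^{2m-2}$. So (3.2) and the trivial bound $\mathsf E(g)\lesssim1$ give the upper bound.

The lower bound follows from (4.15) and (4.22), except for the term $(nh^d)^{-1/2}$. If $\tau\theta\le h^2$, Proposition 4.8 supplies it. Otherwise $(nh^d)^{-1/2}=\delta(\varepsilon/h)^{d/2}\le h^2\le\min\{1,\tau\theta\}$. ∎

## 5 Conclusion

When $\Theta$ is bounded, the order of the error of HOHL is determined by $\tau$, the finest scale and the highest power. The second-highest power determines how sparse the finest graph can be. For distinct but comparable scales, crossing the threshold $\theta\asymp1$ multiplies the regularization bias by at least $\theta$, and consistency then requires $\tau\theta\to0$.

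Some cases remain open. For unbounded $\Theta$, we identify the exact order of the error only under the hypotheses of Corollary 3.4(2). These exclude $d\le2$, widely separated scales, $\tau<\varepsilon^p$ and $p_{q-1}=1$. The upper bound (3.2) still holds in those cases, but we do not claim that it is sharp.
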